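# Decoupling symmetries are exactly those under which prediction computes the posterior

Claude

*Autonomous unpublished manuscript*

**Abstract**

Which symmetries of a data set allow a prediction rule to be turned into an algorithm for the posterior? Freer and Roy (2010) showed that exchangeability of a sequence does. We give a necessary and sufficient condition for real arrays invariant under a permutation group with decidable orbits. Such an algorithm exists if and only if every finite part of the array has a random translate, with computably bounded tails, that is exactly independent of it under every ergodic model. The condition covers exchangeable sequences and arrays, hierarchical exchangeability, and all effectively presented oligomorphic groups. It fails for stationarity over every infinite group. There we construct a process whose prior and predictives are computable, but whose posterior after one observation is not.

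## 1 Introduction

Many nonparametric models are specified by a rule for generating the next observation from the previous ones. The latent object of interest is then defined only as a limit of infinitely many observations, and Bayes' rule is often unavailable. Since conditioning is noncomputable in general (Ackerman, Freer, and Roy 2019), it is not clear that the posterior of this object can be computed.

For an exchangeable real sequence with directing random measure $\nu$, Freer and Roy (2010, Thm. 4) proved that the predictives $\mathbf P[X_{k+1}\mid X_{1:k}]$ and the posteriors $\mathbf P[\nu\mid X_{1:k}]$ can be computed from each other. Their proof uses the fact that the unobserved terms remain exchangeable after conditioning, so that the computable de Finetti theorem applies to them.

Relational, hierarchical and temporal data have other symmetries. Each symmetry group $G$ comes with its own directing measure, namely the ergodic component of the data. Conditioning destroys the symmetry, however, and need not leave a symmetric remainder to work with.

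We determine the groups for which the theorem survives. Say that $G$ *decouples* if each finite tuple of indices $s$ has a random translate $\tau$ such that the data at $s$ and at $\tau$ are independent under every ergodic model. Theorem 1 states that a program can turn predictives into posteriors for all $G$-invariant arrays if and only if $G$ decouples and the tails of $\tau$ can be bounded computably. The notion of computability is that of Freer and Roy, and their theorem is the case in which $\tau$ is any tuple of fresh indices.

The algorithm does not need the distribution of $\tau$, because it can validate candidate distributions against the prior. In the other direction, a program that delivers only approximations forces an *exact* independence relation.

The condition is strictly stronger than what is needed to compute the prior. For processes stationary over $\mathrm{SL}_3(\mathbb Z)$, the analogue of the computable de Finetti theorem holds and the analogue of the posterior theorem fails (Section 4.3).

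## 2 Computable probability theory

### 2.1 Representations

We use the standard representations of computable analysis (Weihrauch 2000; Schröder 2007). A point is represented by an enumeration of the basic open sets that contain it. In $\mathbb R^k$ and $\mathbb R^\infty$ these are the rational open boxes and cylinders. In the space $\mathscr P(S)$ of probability measures on $S$, they are the finite intersections of sets $\{\mu:\mu(A)>q\}$, where $q$ is rational and $A$ is a finite union of basic sets of $S$. We write $\mu(f)=\int f\,d\mu$.

A program must be correct on every representation of its input, computable or not. It produces each item of output after reading finitely many items of input.

**Definition 1 (Representation of conditional distributions).** Let $X=(X_1,X_2,\dots)$ be a real random sequence. For $k\ge0$, let $\kappa_k:\mathbb R^k\to\mathscr P(S)$ be a conditional distribution given $X_{1:k}$. A *representation* of $(\kappa_k)_{k\ge0}$ is a list of triples $(k,B,U)$, with $B\subseteq\mathbb R^k$ and $U\subseteq\mathscr P(S)$ basic, that has the following property. For each $k$ and almost every $x$ under the law of $X_{1:k}$, the sets $U$ occurring in a listed triple $(k,B,U)$ with $x\in B$ are exactly the basic sets containing $\kappa_k(x)$.

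Such a list is interchangeable with an oracle program that computes $\kappa_k(x)$ from $x$ for almost every $x$. Given the list, output $U$ once $x$ is seen to lie in $B$. Given the program, run it on each nonempty finite sequence of boxes and list its outputs together with the intersection of those boxes.

Call a triple *true* if $\kappa_k(x)\in U$ for almost every $x\in B$. Placing finitely many true triples in front of a representation gives another representation.

### 2.2 Sampling and moments

The first tool is the sampling step of Freer and Roy (2010), which does not use exchangeability.

**Lemma 1.** *From a representation of the predictives, one can compute the conditional law $\mathbf P^x$ of $X$ given $X_{1:k}=x$, uniformly in $k$ and for almost every $x$. For $k=0$ this is the law of $X$.*

*Proof.* Fix Borel versions $\kappa_l$ of the predictives, and Borel sets $\Omega_l$ of full measure on which the representation is correct. Let $\mathbf P^x$ be the law of the sequence that starts with $x$ and continues according to $\kappa_k,\kappa_{k+1},\dots$. For almost every $x$, Fubini's theorem gives $\mathbf P^x\{X_{1:l}\in\Omega_l\text{ for all }l\ge k\}=1$.

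Representations of distributions and of samplers can be computed from each other (Schröder 2007, Prop. 4.3). For such $x$ we can therefore draw the terms successively, each from its own stream of random bits, and then compute the law of the resulting sampler. □

A *test function* on $\mathbb R^\infty$ is a finite, possibly empty, product of functions $x\mapsto\varphi(x_i)$, where $\varphi:\mathbb R\to[0,1]$ is continuous and piecewise linear with finitely many corners, all rational. The second tool is a form of the moment method of Freer and Roy (2012).

**Lemma 2.** *A probability measure $\Pi$ on $\mathbb R^\infty\times\mathscr P(\mathbb R^\infty)$ can be computed from the numbers*

$$\int f_0(x)\,\nu(f_1)\cdots\nu(f_r)\,\Pi(dx,d\nu),$$

*where $r\ge0$ and $f_0,\dots,f_r$ are test functions.*

*Proof.* These numbers give the integral of every element of the rational algebra $\mathcal A$ generated by the functions $f(x)$ and $\nu(f)$. By Bernstein approximation, they also give the integral of $F(b_1,\dots,b_l)$ whenever the $b_i\in\mathcal A$ take values in $[0,1]$ and $F$ is computable on $[0,1]^l$.

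Let $A$ be a finite union of rational cylinders. Its indicator is the limit of a computable increasing sequence $b_n=1-\prod_i(1-f_{i,n})$, with the $f_{i,n}$ test functions. The indicator of $\{\nu(A)>q\}$ is then the increasing limit of $\min\{1,n(\nu(b_n)-q)^+\}$. Minima and maxima handle finite intersections and unions. By monotone convergence, we can approximate from below the measure of every finite union of basic sets. □

## 3 Computable mixing measures under symmetry

### 3.1 Invariant processes

Let $G$ be a group of permutations of $\mathbb N$. It acts on the set $T$ of nonempty finite tuples. We write $Gs$ for the orbit of $s$, $G_s$ for its stabilizer, and $s\sim t$ when $t\in Gs$. A pair of tuples is treated as their concatenation. Unless we say otherwise, **the relation $\sim$ is assumed decidable**.

Let $O\subseteq T$ be invariant. A process $Y=(Y(t))_{t\in O}$ with values in a standard Borel space is *invariant* if $(Y(gt))_{t\in O}$ has the law of $Y$ for every $g\in G$. This depends only on $\sim$. We may therefore replace $G$ by a countable subgroup with the same orbits on $T$, and we do so throughout.

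Let $\mathcal I_Y$ consist of the events $\{Y\in B\}$ with $B$ Borel and invariant. The process is *ergodic* if $\mathcal I_Y$ is trivial. Its *directing measure* is $\nu^Y=\mathbf P[Y\in\cdot\mid\mathcal I_Y]$, and the law of $\nu^Y$ is its *mixing measure*, or *prior*. A *factor* of a process is its image under a Borel map that commutes with $G$. We use three classical facts.

* **(F1)** Almost surely $\nu^Y$ is invariant and ergodic, and $\nu^Y=\Phi(Y)$ for a Borel map $\Phi$ that does not depend on the law of $Y$ (Varadarajan 1963).
* **(F2)** In an orthogonal representation of $G$ on a Hilbert space, the projection $\bar\zeta$ of a vector $\zeta$ onto the invariant vectors is the element of least norm in the closed convex hull of the orbit of $\zeta$ (Alaoglu and Birkhoff 1940). In $L^2$ of an invariant process $Y$, this projection is $\mathbf E[\,\cdot\mid\mathcal I_Y]$.
* **(F3)** If $Y$ is a factor of an invariant process $Z$, then $\mathbf E[f(Y)\mid\mathcal I_Z]=\mathbf E[f(Y)\mid\mathcal I_Y]$ for square-integrable $f(Y)$. This follows from (F2), as both are the element of least norm in the same convex set.

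**Definition 2 (Invariant array).** An *index set* is an infinite, decidable, invariant set $J\subseteq T$, together with a computable enumeration $j_1,j_2,\dots$ without repetition. An *invariant array* on $J$ is a real invariant process $X$ on $J$. We write $X_k=X(j_k)$ and $\nu=\nu^X$, and identify $\mathbb R^J$ with $\mathbb R^\infty$.

**Example 1.** Let $G$ be the group of finitely supported permutations. For $J=\mathbb N$, the invariant arrays are the exchangeable sequences, and $\nu$ is the infinite power of the usual directing random measure. For $J=\mathbb N^d$, they are the jointly exchangeable arrays.

### 3.2 Decoupling rules

**Definition 3 (Decoupling).** A probability distribution $m$ on $Gs$ is a *decoupling rule* for $s$ if the following holds. Whenever $Y$ is an ergodic invariant process on $Gs$, and $\tau$ has law $m$ and is independent of $Y$, the variables $Y(s)$ and $Y(\tau)$ are independent.

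The group $G$ *decouples effectively* if there is a program that outputs finite lists $Q(s,n)\subseteq Gs$ such that every $s\in T$ has a decoupling rule $m_s$ with

$$m_s(Q(s,n))\ge1-2^{-n}\qquad\text{for all }n\ge1.$$

We may assume that $Q(s,n)$ increases with $n$. The weights $m_s(t)$ are not required to be computable.

For an invariant process $Y$ on $Gs$, let $\Lambda_t$ be the law of $(Y(s),Y(t))$. Let $\Lambda_\infty=\mathbf E[\nu^Y_s\otimes\nu^Y_s]$, where $\nu^Y_s$ is the marginal of $\nu^Y$ at $s$. By (F1), $m$ is a decoupling rule if and only if every invariant process on $Gs$ satisfies

$$\sum_{t\in Gs}m(t)\,\Lambda_t=\Lambda_\infty. \tag{1}$$

The condition can also be stated without processes. If a vector $\zeta$ in a representation of $G$ is fixed by $G_s$, write $\zeta_t=g\zeta$ for $t=gs$.

**Lemma 3.** *A distribution $m$ on $Gs$ is a decoupling rule if and only if, in every orthogonal representation of $G$, all vectors $\xi,\zeta$ fixed by $G_s$ satisfy*

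$$\sum_t m(t)\langle\xi,\zeta_t\rangle=\langle\xi,\bar\zeta\rangle. \tag{2}$$

*Proof.* Applying (2) to $\xi=\mathbf 1_A(Y(s))$ and $\zeta=\mathbf 1_C(Y(s))$ gives (1) on rectangles, and hence (1).

Conversely, let $B$ be an isonormal Gaussian process on the Hilbert space. The process $Y(t)=(B(\xi_t),B(\zeta_t))$ is invariant. Since $B$ is a linear isometry, (F2) gives $\mathbf E[B(\zeta)\mid\mathcal I_Y]=B(\bar\zeta)$, and likewise for $\xi$. Integrating $(y,y')\mapsto y_1y_2'$ against (1) gives (2), because $\langle\bar\xi,\bar\zeta\rangle=\langle\xi,\bar\zeta\rangle$. □

A group is *oligomorphic* if it has finitely many orbits on $\mathbb N^d$ for each $d$. We call it *effectively oligomorphic* if, in addition to $\sim$ being decidable, this number is computable from $d$.

**Lemma 4.** *If a finite set $Q\subseteq Gs$ meets every $G_s$-orbit in $Gs$, then $Q$ carries a decoupling rule for $s$. In particular, effectively oligomorphic groups decouple effectively.*

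*Proof.* Consider the functions $t\mapsto\langle\xi,\zeta_t-\bar\zeta\rangle$ arising from all representations and all $\xi,\zeta$ fixed by $G_s$. They are constant on $G_s$-orbits. By scaling and taking direct sums, their restrictions to $Q$ form a linear subspace of $\mathbb R^Q$.

No element of this subspace is strictly positive. Such a function would be bounded below by a positive constant on $Gs$, whereas $\bar\zeta$ lies in the closed convex hull of the $\zeta_t$. Separating the subspace from the open positive orthant gives a probability vector $m$ on $Q$ orthogonal to it. This $m$ satisfies (2).

For the last assertion, let $s$ have length $d$. List representatives $(u,v)$ of all orbits on $\mathbb N^{2d}$, and keep those with $u\sim s\sim v$. For each of these, search for $t$ with $(s,t)\sim(u,v)$. The tuples found form a suitable $Q$. □

**Example 2.** The following groups, in their usual presentations, are effectively oligomorphic:

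* the symmetric group and its finite powers, which give joint and separate exchangeability;
* the automorphism group of an infinitely branching rooted tree of finite depth, which gives hierarchical exchangeability (Austin and Panchenko 2014);
* the automorphism groups of $(\mathbb Q,<)$ and of the Rado graph;
* the linear and affine groups of a vector space of countably infinite dimension over a finite field.

**Example 3.** Randomness in $\tau$ can be unavoidable. Split $\mathbb N$ into two infinite blocks, and let $G$ preserve the partition while being allowed to swap the blocks. The indicator of a uniformly chosen block is an ergodic process. A decoupling rule for a point must therefore give each block probability $1/2$.

**Example 4.** The isometry group of the rational Urysohn space is not oligomorphic. Barritault, Jahel, and Joseph (2024, Thm. 4.12) show that, in its continuous unitary representations, vectors fixed by the stabilizers of disjoint tuples are orthogonal once their invariant parts are removed. In Lemma 3, the inner products among the $\xi_t$ and $\zeta_t$ depend only on orbits, so the action on their closed span extends continuously to the full isometry group. The point mass at any $t\in Gs$ disjoint from $s$ therefore satisfies (2), and this group decouples effectively.

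### 3.3 Computing the prior

Assume that $G$ decouples effectively, and let $X$ be an invariant array on $J$. Inside expectations we write $f$ for $f(X)$.

A tuple $s$ *covers* a function $f$ on $\mathbb R^J$ if $f$ depends on finitely many indices, all of whose entries occur in $s$. For $t=gs$, the translate $f^t(x)=f\big((x(gj))_{j\in J}\big)$ then does not depend on the choice of $g$. Translates of test functions are test functions and can be computed.

Let $s$ cover the bounded Borel functions $h$ and $f$. Under an ergodic law for $X$, the factor $t\mapsto(h^t(X),f^t(X))$ is ergodic. By (F1), almost surely

$$\nu(h)\nu(f)=\sum_t m_s(t)\,\nu(hf^t).$$

Multiplying by a bounded $\mathcal I_X$-measurable variable $Z$ and taking expectations gives

$$\mathbf E[Z\,h\,\nu(f)]=\sum_t m_s(t)\,\mathbf E[Z\,h\,f^t]. \tag{3}$$

**Lemma 5.** *From the law of $X$ one can compute $\mathbf E[f_0\,\nu(f_1)\cdots\nu(f_r)]$ for all test functions $f_0,\dots,f_r$. In particular, one can compute the prior.*

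*Proof.* Fix a test function $f$ and put $\rho=\mathbf E[\nu(f)^2]$. An *average* of $f$ is a finite rational convex combination $a$ of its translates. The averages can be enumerated. Each satisfies $\nu(a)=\nu(f)$, and hence

$$\|a-\nu(f)\|_2^2=\mathbf E[a^2]-\rho. \tag{4}$$

By (F2) the infimum of (4) is zero, so we can approximate $\rho$ from above.

For lower bounds, let $s$ cover $a$ and $f$. By (3),

$$\rho=\mathbf E[f\,\nu(a)]=\sum_t m_s(t)\,\mathbf E[fa^t]\ \ge\ \min_{t\in Q(s,n)}\mathbf E[fa^t]-2^{-n}.$$

The right side is computable. By invariance and Cauchy–Schwarz it is at least $\rho-\|a-\nu(f)\|_2-2^{-n}$. These lower bounds therefore have supremum $\rho$, and we can compute $\rho$.

Using (4), we can now search for averages $a_i$ of $f_i$ with $\|a_i-\nu(f_i)\|_2<\varepsilon$. All factors lie in $[0,1]$, so $\mathbf E[f_0a_1\cdots a_r]$ is within $r\varepsilon$ of the required number. Lemma 2 then gives the prior. □

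## 4 Posterior analysis of invariant arrays

The approximations in Lemma 5 hold only in $L^2$, so they do not control the error after conditioning on a particular real observation. To obtain such control we use the fact that (3) is exact. The theorem also shows that this exactness cannot be dispensed with.

**Theorem 1 (Characterization).** *Let $G$ be a group of permutations of $\mathbb N$ whose orbit relation on tuples is decidable. The following are equivalent.*

**(a)** *$G$ decouples effectively.*

**(b)** *For every index set $J$, there is a program that converts any representation of the predictives $\{\mathbf P[X_{k+1}\mid X_{1:k}]\}_{k\ge0}$ of any invariant array on $J$ into a representation of the joint posteriors $\{\mathbf P[X,\nu\mid X_{1:k}]\}_{k\ge0}$, and a program that converts back.*

**(c)** *For $J=T$ with some computable enumeration, there is a program that converts any representation of the predictives of any invariant array into a representation of $\{\mathbf P[\nu\mid X_{1:k}]\}_{k\ge0}$.*

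Taking marginals gives the backward conversion in (b), and also shows that (b) implies (c). The other implications are proved in Sections 4.1 and 4.2. The proofs relativize. Thus for an arbitrary permutation group, (c) holds relative to some oracle if and only if every tuple has a decoupling rule.

By Lemma 4 we obtain the following.

**Corollary 1.** *For arrays invariant under an effectively oligomorphic group, the predictives and the joint posteriors can be computed from each other.*

For exchangeable sequences, the unobserved terms are i.i.d. given the directing measure and the data. The joint posterior is then interchangeable with the posterior of $\nu$, and Corollary 1 reduces to Theorem 4 of Freer and Roy (2010).

For arrays, the backward conversion does need the joint posterior. Place i.i.d. copies of the computable pair of Ackerman, Freer, and Roy (2019), whose conditional distribution is noncomputable, at the indices $(i)$ and $(i,i)$. Then $\nu$ is a computable constant, but predicting one member of a pair from the other is not computable.

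### 4.1 Decoupling is sufficient

*Proof that (a) implies (b).* Fix $k$ and test functions $f_0,\dots,f_r$. By Lemma 2, it suffices to compute

$$M(x)=\mathbf E[f_0\,\nu(f_1)\cdots\nu(f_r)\mid X_{1:k}=x]$$

for almost every $x$, uniformly in these data. There are only countably many choices of data, so the exceptional null sets can be combined.

*Step 1: an exact expansion.* We define test functions $u_\sigma$ and weights $w_\sigma$, indexed by sequences $\sigma$ of at most $r$ tuples. Start with $u_\varnothing=f_0$ and $w_\varnothing=1$.

If $\sigma$ has length $i-1<r$, computably choose a tuple $s_\sigma$ that covers $u_\sigma$, $f_i$ and the first $k$ coordinates. For $t\in Gs_\sigma$, put

$$u_{\sigma t}=u_\sigma f_i^t,\qquad w_{\sigma t}=w_\sigma\,m_{s_\sigma}(t),$$

where the translate is taken relative to $s_\sigma$.

Let $L$ be the set of sequences of length $r$ obtained in this way. Let $L_n\subseteq L$ consist of those for which every step uses some $t\in Q(s_\sigma,n)$. The sets $L_n$ are finite, increasing and computable, and $w$ is a probability vector on $L$ with

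$$w(L_n)\ge1-r2^{-n}\qquad(n\ge1). \tag{5}$$

Enumerate the test functions of the first $k$ coordinates as $h_1,h_2,\dots$, and put

$$b_l=\mathbf E[h_lf_0\,\nu(f_1)\cdots\nu(f_r)],\qquad e_{l\sigma}=\mathbf E[h_lu_\sigma],\qquad c_\sigma(x)=\mathbf P^x(u_\sigma).$$

These numbers lie in $[0,1]$. By Lemmas 1 and 5 we can compute them, the last for almost every $x$. Apply (3) $r$ times, using $h=h_lu_\sigma$, $f=f_i$ and $Z=\nu(f_{i+1})\cdots\nu(f_r)$ at step $i$. This gives

$$\sum_{\sigma\in L}w_\sigma e_{l\sigma}=b_l\qquad(l\ge1). \tag{6}$$

*Step 2: all admissible weights give the same answer.* Call a probability vector $v$ on $L$ *admissible* if it satisfies (5) and (6) in place of $w$. Test functions determine finite signed measures on $\mathbb R^k$. So for each admissible $v$, equation (6) implies that

$$\sum_\sigma v_\sigma c_\sigma(x)=M(x) \tag{7}$$

for almost every $x$.

The admissible vectors have a countable dense subset in $\ell^1(L)$, and the left side of (7) is $\ell^1$-continuous in $v$. Outside a single null set, (7) therefore holds for *all* admissible $v$. Fix such an $x$ at which the program of Lemma 1 also succeeds.

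*Step 3: the algorithm.* At stage $n$, compute rationals $\tilde b_l,\tilde e_{l\sigma},\tilde c_\sigma$ within $2^{-n}$ of $b_l,e_{l\sigma},c_\sigma(x)$, for $l\le n$ and $\sigma\in L_n$. Let $K_n$ be the rational polytope of nonnegative vectors $v$ on $L_n$ that have total mass at most one and satisfy

$$v(L_l)\ge1-r2^{-l},\qquad\Big|\sum_{\sigma\in L_n}v_\sigma\tilde e_{l\sigma}-\tilde b_l\Big|\le(r+2)2^{-n}\qquad(l\le n).$$

By (5) and (6), the restriction of $w$ to $L_n$ belongs to $K_n$. Use linear programming to find the minimum $M_n^-$ and the maximum $M_n^+$ of $\sum_\sigma v_\sigma\tilde c_\sigma$ over $K_n$. Applying (5) and (7) to $w$ gives

$$M_n^--(r+1)2^{-n}\ \le\ M(x)\ \le\ M_n^++(r+1)2^{-n}. \tag{8}$$

It remains to show that these intervals shrink. Take any $v^{(n)}\in K_n$, extended by zero to $L$. For $n\ge l$, the mass of $v^{(n)}$ outside the finite set $L_l$ is at most $r2^{-l}$. Every subsequence therefore has a further subsequence that converges in $\ell^1(L)$. Passing to the limit in the constraints shows that its limit is admissible.

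By (7), the objective values at $v^{(n)}$ converge to $M(x)$. Applying this to minimizers and to maximizers gives $M_n^\pm\to M(x)$. We compute $M(x)$ by waiting until the interval (8) is as short as required. □

### 4.2 Decoupling is necessary

We first show that a condition on null sets already forces the exact identity (1).

**Lemma 6.** *Let $Q_1\subseteq Q_2\subseteq\cdots$ be finite subsets of $Gs$. Suppose that for every $n$, every invariant process on $Gs$ with values in a standard Borel space $S$, and every Borel set $D\subseteq S\times S$,*

$$\Lambda_t(D)=0\ \text{ for all }t\in Q_n\quad\Longrightarrow\quad\Lambda_\infty(D)\le2^{-n}. \tag{9}$$

*Then $s$ has a decoupling rule $m$ with $m(Q_n)\ge1-2^{-n}$ for all $n$.*

*Proof.* Let $\mathcal K$ be the set of probability vectors on $Gs$ that satisfy these bounds. It is compact in $\ell^1$.

Fix an invariant process $Y$. Take independent copies $Y^1,Y^2,\dots$ of the whole process, and set $Z(t)=(Y^1(t),Y^2(t),\dots)$. Regard the measures $\Lambda^Z_t$ and $\Lambda^Z_\infty$ associated with $Z$ as measures on $(S\times S)^\infty$. Then $\Lambda^Z_t=\Lambda_t^{\otimes\infty}$.

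Permuting the copies preserves the law of $Z$ and commutes with $G$. By (F3), $\Lambda^Z_\infty$ is therefore exchangeable, and its first marginal is $\Lambda_\infty$. De Finetti's theorem (Hewitt and Savage 1955) gives a probability measure $\mu$ on $\mathscr P(S\times S)$ such that

$$\Lambda^Z_\infty=\int\lambda^{\otimes\infty}\,\mu(d\lambda).$$

Let $E_\lambda$ be the set of sequences whose empirical frequencies converge to $\lambda$ on a fixed countable generating algebra of $S\times S$. It has measure one under $\lambda^{\otimes\infty}$, and measure zero under every other i.i.d. law. Apply (9) to $Z$ and to the complement of $\bigcup_{t\in Q_n}E_{\Lambda_t}$. This gives

$$\mu\{\Lambda_t:t\in Q_n\}\ge1-2^{-n}.$$

Thus $\mu$ is carried by the countable set $\{\Lambda_t:t\in\bigcup_nQ_n\}$. For each $\lambda$ in this set, choose one $t$ with $\Lambda_t=\lambda$ from the earliest possible $Q_n$, and put $m(t)=\mu\{\lambda\}$. Put $m=0$ elsewhere. Then $m\in\mathcal K$, and taking first marginals gives (1) for $Y$.

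So each invariant process determines a nonempty closed set of $m\in\mathcal K$ satisfying (1). Given finitely many processes, combine independent versions of them into one process with values in the product space. By (F3), any $m$ that satisfies (1) for the combined process satisfies it for each component. The closed sets thus have the finite intersection property, and a point common to all of them is a decoupling rule. □

We obtain the sets $Q_n$ by running the posterior program on the zero array and recording how much input it reads. If (9) failed, we could build an array that agrees with that input but has a very different posterior at a rare observation near zero.

*Proof that (c) implies (a).* Fix $s=j_k$ and $n\ge1$. Put $\varepsilon=2^{-n-2}$ and

$$\varphi(x)=\min\{1,(2x_k-1)^+\}.$$

*Step 1: computing a finite set $Q$.* The predictives of the zero array have a computable representation, which lists the triples $(l,(-\frac12,\frac12)^l,U')$ with $\delta_0\in U'$. Run the program of (c) on this list.

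The set of $\Pi$ with $\int\nu(\varphi)\,\Pi(d\nu)<\varepsilon$ is a computably enumerable union of basic sets, and it contains the posterior of the zero array. Wait until the program outputs a triple

$$(k,B,U) \tag{10}$$

such that $0\in B$ and $U$ is one of these basic sets. By then it has read finitely many triples. Let $N$ exceed $k$ and every $l$ that occurs in them.

Choose $\gamma\in(0,\frac12)$ so small that $[0,\gamma]^k\subseteq B$, and that each set $U'$ read so far contains every probability measure giving mass at least $1-\gamma$ to $[0,\gamma]$. This is possible because such measures are within Prokhorov distance $\gamma$ of $\delta_0$.

For each pair $a,b\le N$ with $j_a,j_b\in Gs$, find one $t$ with $(s,t)\sim(j_a,j_b)$. Let $Q$ be the set of tuples found. It is computable from $s$ and $n$, and taking $a=b=k$ shows that $s\in Q$.

We claim that $Q$ satisfies (9). Let $Y$ be invariant on $Gs$, and put $\Lambda=\sum_{t\in Q}\Lambda_t$. Suppose that $\Lambda(D)=0$ and $c=\Lambda_\infty(D)>0$. We must show that $c\le4\varepsilon$.

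*Step 2: passing to a rectangle.* Fix $0<\theta\le\gamma2^{-N}$. The signed measure $\Delta=\Lambda_\infty-\Lambda/\theta$ satisfies $\Delta(D)=c$. Approximating $D$ by a finite union of rectangles, we find a finite Borel partition $(A_i)$ of $S$ and Borel sets $C_i$ such that

$$\sum_i\Delta(A_i\times C_i)>\frac c2=\frac c2\sum_i\mathbf P\{Y(s)\in A_i\}.$$

One of these rectangles $A\times C$ therefore satisfies $\Delta(A\times C)>c\alpha/2$, where $\alpha=\mathbf P\{Y(s)\in A\}$. Since $\Lambda_\infty(A\times C)\le\alpha$, it follows that $\alpha>0$ and $\Lambda(A\times C)\le\theta\alpha$.

Because $s\in Q$, we also have

$$\Lambda_\infty(A\times(A\cap C))\le\mathbf P\{Y(s)\in A\cap C\}=\Lambda_s(A\times C)\le\theta\alpha.$$

After replacing $C$ by $C\setminus A$, the sets $A$ and $C$ are disjoint and

$$\Lambda_\infty(A\times C)\ge(c/2-\theta)\alpha,\qquad\Lambda(A\times C)\le\theta\alpha. \tag{11}$$

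*Step 3: an array that looks like zero.* Define

$$W(t)=\gamma\mathbf 1_A(Y(t))+\mathbf 1_C(Y(t))\quad(t\in Gs),\qquad W(t)=0\quad(t\notin Gs).$$

By (11), invariance and the choice of $Q$,

$$\mathbf P\{W_a=\gamma,\ W_b=1\}\le\theta\alpha\qquad(a,b\le N). \tag{12}$$

Let $V$ be an array of i.i.d. variables, uniform on $\{0,\gamma\}$, and put $p=\gamma/2$. By an independent choice, let $X$ be $W$ with probability $p$, $V$ with probability $p\alpha$, and the zero array otherwise. Then $X$ is invariant and takes values in $\{0,\gamma,1\}$. The zero array is chosen with probability at least $1/2$.

For $l<N$ and $x\in\{0,\gamma\}^l$, we claim that

$$\mathbf P[X_{l+1}=1\mid X_{1:l}=x]\le\gamma. \tag{13}$$

If $x$ has no entry $\gamma$, the left side is at most $p/(1/2)=\gamma$. If some $x_a=\gamma$, then (12) gives $\mathbf P\{X_{1:l}=x,\ X_{l+1}=1\}\le p\theta\alpha$, while the component $V$ gives $\mathbf P\{X_{1:l}=x\}\ge p\alpha2^{-l}$. The ratio is at most $2^N\theta\le\gamma$. This proves (13).

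By (13) and the choice of $\gamma$, every triple read in Step 1 is true for $X$. The predictives of $X$ have a representation, since each $X_{1:l}$ takes finitely many values. Hence they have a representation that begins with exactly the triples read. On this input the program again outputs (10), which must therefore be true for the posterior of $X$. Every $x\in\{0,\gamma\}^k$ lies in $B$ and has positive probability, so

$$\mathbf E[\nu(\varphi)\mid X_{1:k}=x]<\varepsilon\qquad(x\in\{0,\gamma\}^k). \tag{14}$$

*Step 4: comparing with the actual posterior.* Let $E$ be the event that $X_{1:k}\in\{0,\gamma\}^k$ and $X_k=\gamma$. Each of the components $W$ and $V$ contributes at most $p\alpha$ to its probability. By (14),

$$\mathbf E[\nu(\varphi)\mathbf 1_E]\le2\varepsilon p\alpha.$$

When $W$ is chosen, (F1) and (F3) give $\nu(\varphi)=\nu^W(\varphi)=\nu^Y_s(C)$. Using (12) and then (11),

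$$
\begin{aligned}
\mathbf E[\nu(\varphi)\mathbf 1_E]&\ge p\Big(\mathbf E\big[\mathbf 1_A(Y(s))\,\nu^Y_s(C)\big]-\sum_{b\le k}\mathbf P\{W_k=\gamma,\ W_b=1\}\Big)\\
&\ge p\big(\Lambda_\infty(A\times C)-k\theta\alpha\big)\\
&\ge p\alpha\big(c/2-(k+1)\theta\big).
\end{aligned}
$$

Dividing by $p\alpha$ gives $c\le4\varepsilon+2(k+1)\theta$. Letting $\theta\to0$ proves the claim.

Finally, let $Q(s,n)$ be the union of the sets computed for $1,\dots,n$. Enlarging a set preserves (9), so Lemma 6 gives (a). □

The argument works on any index set $J$ containing $s$. A single tuple in $J$ with no decoupling rule therefore rules out a posterior program for $J$, even for arrays that take only three values.

### 4.3 Stationary processes

**Example 5.** Let a countably infinite group $\Gamma$ act on itself by left translation, so that invariance means stationarity. The identity $s$ has no decoupling rule. Indeed, given $m$, choose $t$ with $m(t)>0$. Take i.i.d. uniform variables $R(g)$, and form the ergodic process $Y(g)=(R(g),R(gt))$. The first component of $Y(\tau)$ equals the second component of $Y(s)$ with probability $m(t)$, so they are not independent.

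By Section 4.2, no program works for all stationary processes. In fact a single computable process is already a counterexample. As in Ackerman, Freer, and Roy (2019), the construction hides halting times at small scales.

**Theorem 2 (A noncomputable posterior under stationarity).** *Let $\Gamma$ be an infinite group on the set $\mathbb N$ with computable multiplication, and let $g_1,g_2,\dots$ be a computable enumeration of it without repetition. There is a stationary real process on $\Gamma$ whose prior and sequence of predictives are computable, and for which $\mathbf P[\nu\mid X_1]$ has a continuous version but no computable version.*

*Proof.* For $N\ge2$, put $\gamma_N=2^{-N}$ and $K=\{g_a^{-1}g_b:a,b\le N\}$. Mark the elements of $\Gamma$ independently, each with probability $1/(2|K|)$. Define

$$W^N(g)=\begin{cases}\gamma_N&\text{if }g\text{ is marked},\\ 1&\text{if }gK\text{ contains no marked element},\\ 0&\text{otherwise.}\end{cases}$$

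This is a factor of an i.i.d. process on an infinite group, so it is ergodic. Its finite-dimensional probabilities are computable rationals, and $\mathbf P\{W^N(g)=1\}\ge1/2$. The values $\gamma_N$ and $1$ never both occur among its first $N$ coordinates.

Enumerate the Turing machines, counting steps so that every halting time is at least $2$. Draw $e\ge1$ with probability $2^{-e}$. If machine $e$ never halts, let $X$ be the constant $3e$. If it halts at step $N$, let $X=3e+W^N$ with probability $\gamma_N$, and let $X$ be the constant $3e$ otherwise. The possible values of $X_1$ form a closed discrete set, so the posterior has a continuous version.

*The prior is computable.* Given $e$, run the machine for $n$ steps. If it halts, we can compute the conditional law of $\nu$ given $e$. If it does not, then with conditional probability at least $1-2^{-n}$, $\nu$ is the point mass at the constant array $3e$. This computes the prior, and hence also the law of $X_1$.

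*The predictives are computable.* Let $x$ be a possible history of length $l\ge1$, and let $2^{-n}$ be the required accuracy. From $x$ we can determine $e$ and decide whether some entry equals $3e+1$. Run machine $e$ for $\max\{n,l+1\}$ steps. If some entry equals $3e+1$, continue until it halts, as it then must. If a halting time is found, identify $x$ exactly and use elementary conditioning.

Otherwise, output $\delta_{3e}$. This is exact if the machine never halts. Suppose instead that it halts at $N>\max\{n,l+1\}$. If $x$ has an entry $3e+\gamma_N$, the next value cannot be $3e+1$. If all entries equal $3e$, the constant array has posterior probability at least $1-\gamma_N$. In both cases the Prokhorov error is at most $\gamma_N<2^{-n}$.

*The posterior is not computable.* Put $\varphi_e(x)=\min\{1,(2(x_1-3e)-1)^+\}$ and $q_e(y)=\mathbf E[\nu(\varphi_e)\mid X_1=y]$. The point $3e$ is an atom of $X_1$, and $q_e(3e)\le1/4$. If machine $e$ halts at step $N$, then $3e+\gamma_N$ is also an atom, and $q_e(3e+\gamma_N)\ge1/2$.

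From a computable representation of the posterior, we could find an interval around $3e$ on which $q_e<1/2$ almost everywhere. Choose $r$ such that this interval contains $[3e,3e+2^{-r}]$. Then machine $e$ either halts before step $r$ or never halts. This would decide the halting problem. □

Now suppose that $\Gamma$ has Kazhdan's property (T), as $\mathrm{SL}_3(\mathbb Z)$ does. Then the powers of the lazy averaging operator over a finite symmetric generating set converge to the invariant projection at a geometric rate, uniformly over all unitary representations (see Bekka, de la Harpe, and Valette 2008). This supplies the averages needed in the last paragraph of the proof of Lemma 5. A single program therefore computes the prior of every $\Gamma$-stationary process from its law. By Theorem 2, the posterior can nevertheless be noncomputable when the predictives are computable.

## 5 Related work

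The closest result is Theorem 4 of Freer and Roy (2010), which rests on their computable de Finetti theorem. Freer and Roy (2012) discuss extensions to partially exchangeable structures as a further direction. Lemmas 1 and 2 follow their methods. For ordinary exchangeable arrays, their argument can also be adapted by passing to fresh rows and columns. Theorem 1 adds an algorithm that needs neither a symmetric remainder nor a known decoupling rule, and proves that its hypothesis is necessary.

Ackerman, Avigad, Freer, Roy, and Rute (2018) compare the computability of several representations of an ergodic exchangeable graph. They show that its law need not compute a graphon in $L^1$. Our posteriors concern the ergodic law itself, so their obstruction does not apply. Step 3 of Section 4.1 is an instance of a standard principle that they also use: a value determined uniquely by effectively compact constraints is computable.

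For stationary sequences, V'yugin (1997) and Hoyrup (2013) show that the ergodic decomposition of a computable law can be noncomputable. Hoyrup also gives positive results for effectively compact classes of ergodic measures. These results concern the prior, which in Theorem 2 is computable.

Glasner and Weiss (1997) proved that the ergodic measures on $\{0,1\}^\Gamma$ form a closed set exactly when $\Gamma$ has property (T). Our remark about priors is an effective counterpart of one direction of their theorem. Austin (2008) and Ibarlucía (2026) study the corresponding geometry for permutation groups.

Exact independence theorems are known for oligomorphic groups, from the work of Tsankov (2012) and Jahel and Tsankov (2022), and for the groups treated by Barritault, Jahel, and Joseph (2024). Lemma 4 is an elementary relative of those results, and we do not claim the existence of independence in these examples as new. Theorem 1 shows that a form of it must hold for every group whose invariant arrays admit a general conversion from predictives to posteriors.

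Our results give no bounds on running time. Also, for a single prescribed index set $J$, we prove that decoupling is necessary for the tuples in $J$, while the algorithm uses it for longer tuples as well. The two conditions coincide for $J=T$. We leave open the exact condition for a smaller index set considered alone.

## References

N. L. Ackerman, J. Avigad, C. E. Freer, D. M. Roy, and J. M. Rute. On the computability of graphons. arXiv:1801.10387, 2018.

N. L. Ackerman, C. E. Freer, and D. M. Roy. On the computability of conditional probability. *J. ACM*, 66(3), 2019.

L. Alaoglu and G. Birkhoff. General ergodic theorems. *Ann. of Math.*, 41:293–309, 1940.

T. Austin. On the geometry of a class of invariant measures and a problem of Aldous. arXiv:0808.2268, 2008.

T. Austin and D. Panchenko. A hierarchical version of the de Finetti and Aldous–Hoover representations. *Probab. Theory Related Fields*, 159:809–823, 2014.

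R. Barritault, C. Jahel, and M. Joseph. Unitary representations of the isometry groups of Urysohn spaces. arXiv:2410.01725, 2024.

B. Bekka, P. de la Harpe, and A. Valette. *Kazhdan's property (T)*. Cambridge University Press, 2008.

C. E. Freer and D. M. Roy. Posterior distributions are computable from predictive distributions. In *Proc. AISTATS*, JMLR W&CP 9, 2010.

C. E. Freer and D. M. Roy. Computable de Finetti measures. *Ann. Pure Appl. Logic*, 163(5):530–546, 2012.

E. Glasner and B. Weiss. Kazhdan's property T and the geometry of the collection of invariant measures. *Geom. Funct. Anal.*, 7:917–935, 1997.

E. Hewitt and L. J. Savage. Symmetric measures on Cartesian products. *Trans. Amer. Math. Soc.*, 80:470–501, 1955.

M. Hoyrup. Computability of the ergodic decomposition. *Ann. Pure Appl. Logic*, 164(5):542–549, 2013.

T. Ibarlucía. Relative Property (T), simplices of invariant measures, and existentially closed models. arXiv:2608.07649, 2026.

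C. Jahel and T. Tsankov. Invariant measures on products and on the space of linear orders. *J. Éc. polytech. Math.*, 9, 2022.

M. Schröder. Admissible representations for probability measures. *Math. Logic Q.*, 53(4–5):431–445, 2007.

T. Tsankov. Unitary representations of oligomorphic groups. *Geom. Funct. Anal.*, 22:528–555, 2012.

V. S. Varadarajan. Groups of automorphisms of Borel spaces. *Trans. Amer. Math. Soc.*, 109:191–220, 1963.

V. V. V'yugin. Effective convergence in probability and an ergodic theorem for individual random sequences. *Theory Probab. Appl.*, 42, 1997.

K. Weihrauch. *Computable analysis*. Springer, 2000.
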